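# A Dichotomy for Generalised Integer Programming with Order and Presburger-Definable Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximising a linear function, with weights of either sign, over vectors of natural numbers. The constraints are bounds on the variables, written in binary, and relations from a fixed finite set Γ. The set Γ must contain x ≤ y and may contain any other relations definable in Presburger arithmetic. We prove that each such problem is either **NP**-hard or solvable in polynomial time by minimum cuts. We describe the borderline, and we separate the strongly **NP**-hard cases from those with pseudo-polynomial algorithms.

## 1 Introduction

An integer program asks for a solution to

$$\max\; w^Tx \quad\text{subject to}\quad Ax\ge b,\; x\in\mathbb N^n .$$

Applications also supply disjunctions, implications and congruences. It is natural to fix the kinds of constraint that may be used, and to ask which choices leave the problem tractable.

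Jonsson and Nordh [11] answered this question for clauses built from literals x ≥ a and x ≤ a over a fixed finite domain. They showed that the problem with arbitrary weights, MAX AW SOL, is tractable when the clauses are invariant under min and max, and **APX**-hard otherwise. The exact solvability of arbitrary finite-domain languages has since been classified by Thapper and Živný [16]. A fixed domain, however, leaves out a central feature of integer programming: numbers are written in binary, so a variable has exponentially many possible values.

Over the integers, the natural logic is Presburger arithmetic, which covers all Boolean combinations of linear inequalities and congruences. Jonsson and Lööw [10] proposed the systematic study of such constraints. Feasibility has been classified for languages definable from the order alone [5], and for languages that contain addition and are definable from addition and 1 [4]. Over the rationals and the reals, linear optimisation has been classified for semilinear languages containing addition and the constant 1 [2, 12]. We know of no published classification of integer optimisation that admits arbitrary Presburger relations.

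We classify MAX AW SOL(Γ), with variable bounds, for every finite Presburger language Γ over ℕ that contains ≤. There are exactly two obstructions to tractability.

1. If Γ can express a relation {(a,b),(b,a)} with a ≠ b, the problem is strongly **NP**-hard. Otherwise it has a pseudo-polynomial algorithm.
2. In the latter case, the problem is polynomial-time solvable if the vertices of the integer hulls, for given bounds and number of variables, use only polynomially many different numbers. Otherwise it is **NP**-hard.

The second obstruction has no counterpart on finite domains, and we determine its arithmetic structure. Some instances of the classification follow.

| Relations added to x ≤ y | Complexity |
|---|---|
| y ≥ x+2, x+y ≥ 2 | polynomial |
| y ≥ 2x, y ≤ 2x | polynomial |
| y ≥ 2x, y ≥ x+1 | **NP**-hard, pseudo-polynomial |
| y ≥ 2x, y ≥ 3x | **NP**-hard, pseudo-polynomial |
| x+y ≥ 1 | strongly **NP**-hard |

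Lagarias [13] proved that monotone two-variable inequalities are hard when the coefficients are part of the input. In the third and fourth rows, the coefficients are fixed.

Several of our tools are known. Expressing relations by optimisation, and the role of {(a,b),(b,a)}, come from valued constraint satisfaction [6, 16]. The reduction to cuts follows Picard [14] and Hochbaum and Naor [9], and the doubling of variables follows Hochbaum, Megiddo, Naor and Tamir [8]. Rounding with a common threshold appears in [1]. Bodirsky, Mamino and Viola [3] optimise over the rationals by passing to a small finite sample. The main new work is to show that, whenever no small sample exists, the language can multiply the digits of a number with each other.

Section 2 defines the problem, and Section 3 develops gadgets and a normal form. The classification is proved in Section 4 and made explicit for two families in Section 5. Section 6 lists open questions.

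## 2 Integer programming and logic

We write [a,b] for an interval of integers. A *Presburger relation* is a relation that is first-order definable in (ℕ; +, ≤). These are exactly the semilinear relations [7]. We use three standard consequences.

- A Presburger subset of ℕ is eventually periodic.
- A Presburger function ℕ → ℕ is eventually affine on each residue class of some modulus.
- The least witness for an existential quantifier is bounded by an affine function of the free variables.

**Definition 1.** An *ordered language* is a finite set Γ of Presburger relations that contains ≤. The problem MAX AW SOL(Γ) is the following.

**Instance:** A set V of variables, constraints that apply relations from Γ to tuples of variables, and, for each v ∈ V, bounds $l_v,u_v\in\mathbb N$ and a weight $w_v\in\mathbb Z$. All numbers are in binary.

**Solution:** An assignment x with $x_v\in[l_v,u_v]$ that satisfies the constraints.

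**Measure:** $\sum_v w_vx_v$, to be maximised.

We say that the problem is in **PO** if an optimal solution can be found, or infeasibility reported, in polynomial time.

Allowing $u_v=\infty$ does not affect polynomial-time solvability. The feasible set is a union of projections of the solution sets of integer programs of polynomial size. By the usual size estimates [15, Section 17.1], a finite optimum is attained below a computable bound U of polynomial length. If the measure is unbounded, then a solution of measure greater than $U\|w\|_1$ exists below another such bound.

**Example 2.** The clauses of [11] are Presburger relations. So is every finite relation, and so is the set of nonnegative integer points of any rational polyhedron. Another example is "y ≥ 2x, and if x is odd then z ≤ x+y".

## 3 Methods

Throughout, Γ is a fixed ordered language. Constants and polynomials may depend on it.

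### 3.1 Gadgets and reductions

Let ⟨Γ⟩ be the smallest set of relations that contains Γ and all unary relations x ≥ a and x ≤ a, and is closed under two operations:

- primitive positive definitions, that is, conjunction and existential quantification;
- passing from R to the set of minimisers of a rational affine function that attains its minimum on R.

Every member of ⟨Γ⟩ is a Presburger relation.

A *gadget* is a system of Γ-constraints and finite bounds, together with a list $f_1,\dots,f_r$ of rational affine functions called *penalties*. We require that $f_i\ge0$ on every feasible assignment with $f_1=\dots=f_{i-1}=0$. The *solutions* of the gadget are the feasible assignments on which all penalties vanish. Thus we may impose f = 0 whenever f is nonnegative on the solutions constructed so far.

**Lemma 3.** (a) *For fixed R ∈ ⟨Γ⟩ of arity k, a gadget whose solutions project onto $R\cap[0,U]^k$ can be built in time polynomial in log U.*

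(b) *Given a gadget that has a solution, and a rational affine function g, one can compute in polynomial time weights whose optimal assignments are exactly the solutions of the gadget that maximise g.*

*Proof.* (a) Use induction on the definition of R. For a conjunction, concatenate the penalty lists. For a quantifier, enlarge U enough to include the least witnesses. For the minimisers of f, append the penalty f − min f.

(b) Scale g and the penalties to have integer coefficients. Let K ≥ 1 bound their absolute values on the box given by the bounds, and maximise $g-\sum_i(4K)^{r-i+1}f_i$. If some penalty is nonzero, the first such penalty is at least 1. The subtracted sum is then at least 8K/3, whereas g varies by at most 2K. □

We may therefore use any fixed finite subset of ⟨Γ⟩ when building gadgets.

A *swap* is a relation {(a,b),(b,a)} with a < b. We call Γ *swap-free* if ⟨Γ⟩ contains no swap.

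**Lemma 4.** *If ⟨Γ⟩ contains a swap, then* MAX AW SOL(Γ) *is strongly* **NP**-*hard.*

*Proof.* Let Σ be the swap. The formula ∃z (Σ(x,z) ∧ y ≤ z) ∧ ∃z′ Σ(y,z′) defines {(a,a),(a,b),(b,a)}. By Lemma 3, this relation is a projection of the optimal solutions of one fixed instance J, whose bounds are at most some U.

Take a graph with n vertices, none of them isolated. Attach a copy of J to each edge, with its weights multiplied by nU+1, and add 1 to the weight of each vertex variable. An optimal solution is optimal on every copy, and its vertices of value b form a maximum independent set. □

**Example 5.** Suppose that two commutative operations f and g preserve Γ and all intervals, and that f(a,b)+g(a,b) = a+b. Then they also preserve sets of minimisers, so they preserve ⟨Γ⟩. No commutative operation preserves a swap, so Γ is swap-free.

This applies to min and max. It also applies to the two operations that compute (a+b)/2 and round half-integers to the even and to the odd neighbour, respectively. These preserve x ≤ y, y ≥ x+2 and x+y ≥ 2.

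### 3.2 A normal form

For a relation R and coordinates i and j, possibly equal, define the *shadows*

$$\begin{aligned}
R^{++}_{ij}&=\{(x,y)\mid \exists r\in R:\ r_i\le x,\ r_j\le y\},\\
R^{--}_{ij}&=\{(x,y)\mid \exists r\in R:\ r_i\ge x,\ r_j\ge y\},\\
R^{-+}_{ij}&=\{(x,y)\mid \exists r\in R:\ r_i\ge x,\ r_j\le y\}.
\end{aligned}$$

If R ∈ Γ, these belong to ⟨Γ⟩.

**Lemma 6.** *Let Γ be swap-free and R ∈ Γ. Then p ∈ R if and only if, for all i and j, the pair $(p_i,p_j)$ lies in all three shadows.*

*Proof.* Necessity is clear. Suppose that p ∉ R satisfies all the shadows. Consider the conditions $r_i\le p_i$ and $r_i\ge p_i$ on a tuple r ∈ R. Any two are consistent, but together they are inconsistent. Choose a minimal inconsistent subset. It has m ≥ 3 members.

Relax the thresholds of these conditions, one unit at a time, for as long as they remain inconsistent. This process stops, because any m−1 of the original conditions have a witness. We obtain inconsistent thresholds $t_1,\dots,t_m$ such that relaxing any one $t_j$ to the adjacent value $t_j^*$ gives consistency.

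Restrict a variable $z_j$ to $\{t_j,t_j^*\}$ by bounds. The statement that the thresholds $z_1,\dots,z_m$ are consistent defines a relation in ⟨Γ⟩, and it says that some $z_j$ is relaxed. Fix all but two of the variables at their unrelaxed values, and minimise the number of relaxed variables. This gives the relation "exactly one of $z_j,z_l$ is relaxed". Composing these relations for (1,2), (2,3) and (3,1) gives a swap, a contradiction. □

For swap-free Γ, we may thus replace every constraint by shadows without changing the variables or the solutions.

Call a binary relation *clausal* if, for some N, membership depends only on min(x,N) and min(y,N). An upward closed subset of ℕ² has finitely many minimal elements, so all shadows of types ++ and −− are clausal.

A shadow of type −+ has the form y ≥ φ(x), where φ: ℕ → ℕ ∪ {∞} is nondecreasing. It is clausal if φ is bounded or takes the value ∞. Otherwise we call it a *staircase* of Γ. Monotonicity forces the eventual affine pieces of a staircase to have a common *slope* $s_\varphi>0$.

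Fix N and M such that N works for all clausal shadows and every staircase satisfies

$$\varphi(x+M)=\varphi(x)+s_\varphi M\qquad(x\ge N).$$

We may increase N and replace M by a multiple. The *line* of a staircase is

$$L_\varphi(x)=s_\varphi x+\min_{x'\ge N}\bigl(\varphi(x')-s_\varphi x'\bigr).$$

The points of the staircase on this line with x ≥ N form an infinite relation. It lies in ⟨Γ⟩, since these points minimise $y-s_\varphi x$.

## 4 Complexity of MAX AW SOL

A *vertex* of an instance is a vertex of the convex hull of its solutions. For finite C ⊆ ℕ, let Vert(n,C) be the set of all coordinates of vertices of instances that have at most n variables and bounds in C. Let ‖C‖ be the total binary length of C.

**Definition 7.** Γ is *thin* if |Vert(n,C)| is bounded by a polynomial in n+‖C‖.

**Theorem 8.** *Let Γ be a finite set of Presburger relations over ℕ that contains ≤. The problem* MAX AW SOL(Γ) *of Definition 1 is*

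1. *strongly* **NP**-*hard if Γ is not swap-free;*
2. *in* **PO** *if Γ is swap-free and thin;*
3. **NP**-*hard, but solvable in time polynomial in the input size and the largest bound, if Γ is swap-free and not thin.*

Section 4.1 gives the algorithms, Section 4.2 gives the reductions, and Section 4.3 shows that together they cover every language.

### 4.1 Tractability results

We say that Γ has *small samples* if a finite superset of Vert(n,C) can be listed in time polynomial in n+‖C‖. Such a language is thin.

**Lemma 9.** *If Γ is swap-free, then* MAX AW SOL(Γ) *is solvable in time polynomial in the input size and the largest bound. If Γ also has small samples, then the problem is in* **PO**.

*Proof.* Write the instance I in terms of shadows. Form an instance I² with two copies v′ and v″ of each variable v, both with the bounds and weight of v. A constraint of type −+ on (u,v) is imposed on (u′,v′) and (u″,v″). Any other constraint is imposed on (u′,v″) and (u″,v′). Exchanging the two copies is a symmetry of I², and the symmetric solutions of I² correspond to the solutions of I.

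We claim that a feasible I² has a symmetric optimal solution. Its set F of optimal solutions belongs to ⟨Γ⟩. Choose x ∈ F minimising $\sum_v|x_{v'}-x_{v''}|$. For every v, bound both v′ and v″ to lie between $x_{v'}$ and $x_{v''}$. By minimality, every remaining y ∈ F satisfies $\{y_{v'},y_{v''}\}=\{x_{v'},x_{v''}\}$. Both x and its mirror image remain. If $x_{v'}\ne x_{v''}$, the projection onto (v′,v″) is therefore a swap. This proves the claim.

Let G be a finite set containing all coordinates of the vertices of I, and restrict I² to values in G. By the claim, the restricted instance is feasible exactly when I is, and its optimum is then twice that of I.

Encode it by Boolean variables for the statements $x_{v'}\ge g$ and $x_{v''}\le g$, where g ∈ G. A pair forbidden by a shadow extends to a forbidden quadrant. By our placement of the constraints, each such quadrant is excluded by an implication between two Boolean variables or constants. The bounds and the consistency of the encoding have the same form, and the measure is affine. This is a maximum closure problem, which one minimum cut solves [14].

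Binary search on the bounds now yields an optimal solution. Take $G=[0,\max_v u_v]$ for the first assertion, and a small sample for the second. □

**Lemma 10.** *If Γ is swap-free and every staircase has slope 1, then Γ has small samples.*

*Proof.* Choose K such that |φ(x)−x| ≤ K for all staircases and all x. Add [0,N] to C, and let x be a vertex. On the set consisting of C and the coordinates of x, join two numbers if they differ by at most K+M.

Suppose that some component misses C. Add M to all variables whose values lie in it. Constraints inside the component survive by periodicity. A staircase constraint with exactly one variable in the component has slack greater than M. Bounds and clausal constraints also survive. The same holds if we subtract M, so x is not a vertex.

Hence every coordinate of x is within n(K+M) of C. □

For other slopes we use rounding. A *G-rectangle* is a set [g,g′]×[h,h′] with g < g′ and h < h′ in G. It is *elementary* if both pairs are consecutive in G. We call G *stable* if, for every staircase R and every G-rectangle E, the vertices of conv(R∩E) have their coordinates in G. It suffices to check elementary rectangles, because a vertex remains a vertex in any smaller rectangle that contains it.

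**Lemma 11.** *Let Γ be swap-free, let C ⊇ [0,N+1] be finite, and let G be the least stable set containing C. Then Vert(n,C) ⊆ G ⊆ [0,max C] for every n, and G can be computed in time polynomial in |G|+‖C‖.*

*Proof.* We obtain G by repeatedly adding the coordinates of vertices, which never leaves [0,max C]. Within a rectangle, the lower boundary of a staircase is first constant and then follows φ. By periodicity, only boundedly many columns can contain vertices: those with x ≤ N+M, and those within M of the ends of these two parts. Binary search finds them, so each step takes polynomial time.

For θ ∈ [0,1) and consecutive g < g′ in G, round x ∈ [g,g′] to g′ if (x−g)/(g′−g) > θ, and to g otherwise. For uniformly random θ, the expected result is x. This rounding preserves bounds and clausal shadows.

It also preserves each staircase R. Rescale an elementary rectangle to the unit square, and let (ξ,η) be a point of R in it. By stability, this point is a convex combination of corners that lie in R. Recall that R is closed under moving left and up. There are four possible results of the rounding.

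- The corner (0,1) always lies in R.
- If the result is (1,0), then ξ > η, so (1,0) occurs in the combination.
- If the result is (1,1), then ξ > 0. Some right corner lies in R, and hence so does (1,1).
- If the result is (0,0), then η < 1. Some lower corner lies in R, and hence so does (0,0).

Rounding all variables with the same θ shows that every solution is a convex combination of solutions with values in G. □

We next describe a setting in which stable sets can be counted.

**Definition 12.** A *frame* consists of a map A(x) = βx+γ, with integers β ≥ 2 and γ, and an infinite set S ⊆ ℕ with least element $a_0\ge N$, such that the following hold for a suitable M.

- (F1) S has period M from $a_0$ on, A(S) ⊆ S, and $A(a_0)>a_0+M$.
- (F2) The relation {(a,A(a)) | a ∈ S} belongs to ⟨Γ⟩.
- (F3) For every staircase, $L_\varphi=A^e$ for some e ∈ ℤ, and $\varphi=L_\varphi$ on S.

Fix a frame, and exchange the two coordinates of every staircase with e < 0. Each staircase now has an *exponent* e ≥ 0 and contains $(a,A^e(a))$ for all a ∈ S. Where both coordinates are at least $a_0$, it lies on one side of the line $y=A^e(x)$ and has period $(M,\beta^eM)$. Let $e^*\ge1$ bound all the exponents.

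A *cell* is an interval c = [a,b] whose endpoints are consecutive elements of S. Its *j-th layer* is $c_j=[A^j(a),A^j(b)]$. By (F1), the layers are disjoint and each is a union of cells. The cells in $c_1$ are the *children* of c. This makes the cells a forest of bounded degree. Its roots lie in $[a_0,A(a_0)]$, and the cells that meet [0,U] have depth O(log U). We count a cell among its own descendants. Define the *cone* and the *head* of c by

$$K(c)=\bigcup_{j\ge0}c_j,\qquad H(c)=\bigcup_{j\le e^*}c_j .$$

Each cell c = [a,b] has three *rules* for enlarging a set G. They involve only points of H(c).

- (R1) For x ∈ {a,b}: if one of x and A(x) lies in G, add the other.
- (R2) If G contains an interior point of $c_0$ or of $c_1$, add a and b.
- (R3) For each staircase R of exponent e and each G-rectangle $E\subseteq c_0\times c_e$, add the coordinates of the vertices of conv(R∩E).

For P ⊆ H(c), let $\mathrm{cl}_c(P)$ be the closure of P under the rules of the descendants of c.

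If M divides t and c+t is a cell, the *shift* $\tau_t:K(c)\to K(c+t)$ adds $\beta^jt$ on layer j. By periodicity, it carries rules to rules.

A *configuration* is a pair (c,P) with P∩c ≠ ∅ and $P=\mathrm{cl}_c(P)\cap H(c)$. Its *offspring* are the configurations $(c',\mathrm{cl}_c(P)\cap H(c'))$, where c′ is a descendant of c that meets $\mathrm{cl}_c(P)$. Configurations related by a shift have the same *type*. There are finitely many types. The frame *replicates* if some configuration has two offspring of its own type at the same depth.

**Lemma 13.** *Let X be the closure of a set P under the rules of a family of cells that includes all descendants of c. If P∩K(c) ⊆ H(c), then $X\cap K(c)=\mathrm{cl}_c(X\cap H(c))$.*

*Proof.* Put $Y=(X\setminus K(c))\cup\mathrm{cl}_c(X\cap H(c))$. Then P ⊆ Y ⊆ X, and Y is closed under the rules of the descendants of c. The sets X and Y agree on H(c). By (R1), they also agree on the endpoints of all layers of c.

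The head of a cell that is not a descendant of c meets K(c) only in H(c) and in these endpoints. So Y is closed under the remaining rules as well, and Y = X. □

**Lemma 14.** *If Γ is swap-free and has a frame that does not replicate, then Γ has small samples.*

*Proof.* Choose $N_1\ge A(a_0)$ so that, when one coordinate is at most $a_0$, membership in a staircase does not depend on the other coordinate once that is at least $N_1$. Add $[0,N_1]$ to C, put U = max C, and let G be the closure of C under all rules. By Lemma 11, it suffices to show that G is stable and that G∩[0,U] has polynomial size.

*Stability.* Take a staircase R of exponent e and an elementary rectangle E = [g,g′]×[h,h′]. If $g<a_0$ or $h<a_0$, then either E is a unit square or R∩E is a union of sides of E. All vertices are then corners. Assume therefore that $g,h\ge a_0$. There are two cases.

Suppose first that no point of S lies strictly between g and g′. Then [g,g′] lies in a cell [a,b]. By (R2) and (R1), G contains a, b, $A^e(a)$ and $A^e(b)$. If $[h,h']\subseteq[A^e(a),A^e(b)]$, then (R3) gives what we need.

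Suppose instead that some point of S lies strictly between g and g′. Then g,g′ ∈ S by (R2), and we put a = g and b = g′. A point of G strictly between A(a) and A(b) would give one strictly between a and b, by (R1) or (R2). By induction, $A^e(a)$ and $A^e(b)$ are consecutive in G. If they equal h and h′, then conv(R∩E) is a triangle spanned by three corners.

In both cases, it remains to consider $h\ge A^e(b)$ or $h'\le A^e(a)$. Then E lies on one side of the line. Either E ⊆ R by monotonicity, or E meets R in at most one corner. Thus G is stable.

*Size.* Form a directed multigraph on the types, with one edge for each offspring at depth 1. By (R1) and (R2), if a cell meets a closure, then so does its parent. Together with Lemma 13, this shows that the offspring at depth j correspond to the walks of length j.

The frame does not replicate, so no type has two closed walks of the same length. Every strongly connected component is therefore a single vertex or a simple cycle. Hence the number of walks of length j is bounded by a polynomial in j.

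Mark the cells whose cones meet C. There are O(|C| log U) marked cells, and they include all roots. By Lemma 13, every unmarked cell that meets G∩[0,U] belongs to an offspring of some configuration (c,G∩H(c)), where c is an unmarked child of a marked cell. This offspring has depth O(log U). Each cell has at most M+1 points, so $|G\cap[0,U]|\le|C|(\log U)^{O(1)}$. □

### 4.2 NP-hardness results

**Definition 15.** An *n-register* is a gadget with variables $y_0$ and $y_k,p_k,q_k$ for 1 ≤ k ≤ n, together with integers $r_k\ge0$, $m_k$ and $m'_k$. The value of $y_0$ is fixed. The solutions project exactly onto the tuples given, for $b\in\{0,1\}^n$, by

$$y_k=y_{k-1}+r_k+b_km_k,\qquad p_k=y_k+(1-b_k)m_k,\qquad q_k=y_k+b_km'_k .$$

With $d_k=\sum_{l>k}(r_l+m_l)$, we require $d_k<m_k$ and $d_k\le m'_k$. We say that Γ *has registers* if an n-register can be built in time polynomial in n.

**Lemma 16.** *If Γ has registers, then Γ is not thin and* MAX AW SOL(Γ) *is* **NP**-*hard.*

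*Proof.* Each $b_k$ is an affine function of the variables. By Lemma 3(b), any prescribed b can be forced by suitable weights, so it occurs at a vertex. Since $d_k<m_k$, different vectors b give different values of $y_n$. Thus Γ is not thin.

For k < l we have $0\le y_{l-1}-y_k\le y_l-y_k\le d_k$. Checking the two values of $b_k$ gives

$$\begin{aligned}
\max(y_l,p_k)&=p_k+b_k(y_l-y_k),\\
\max(y_{l-1},q_k)&=q_k+(1-b_k)(y_{l-1}-y_k).
\end{aligned}$$

Add variables u and v with $u\ge y_l$, $u\ge p_k$, $v\ge y_{l-1}$ and $v\ge q_k$. Adding the two identities shows that the affine function

$$f_{kl}=\frac{u+v-p_k-q_k-y_{l-1}+y_k-r_lb_k}{m_l}$$

has minimum $b_kb_l$ over u and v.

Do this, with fresh u and v, for every edge kl of a graph on [1,n]. The maximum of $\sum_kb_k-\sum_{kl}f_{kl}$ is the independence number of the graph. Lemma 3(b) completes the reduction. □

We give two constructions of registers. The first extracts arithmetic progressions from periodic sets.

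**Lemma 17.** *Let T ⊆ ℤ have least period m and ν ≥ 1 elements per period. Consider the tuples $x_0<\dots<x_\nu$ from T within a half-line, or within an interval of length at least 2m. Minimise $x_1-x_0$, then $x_2-x_1$, and so on. For some α, the resulting pairs $(x_0,x_\nu)$ are exactly the pairs (x,x+m) in that range with x ≡ α (mod m).*

*Proof.* The minimisers are the runs of consecutive elements of T with the lexicographically least sequence of gaps. Each run spans one period. Two runs have the same gaps exactly when they differ by a period of T. □

**Lemma 18.** *Let B ∈ ⟨Γ⟩ lie in the graph of an affine map F of slope s/t, where s > t ≥ 1 are coprime. Suppose that every relational power $B^k$ is infinite. If t > 1, or if ⟨Γ⟩ contains the restriction of < to the range of B, then Γ has registers.*

*Proof.* After discarding finitely many pairs, we may assume that the domain of B starts at some $N_0$, has period $M_0$ from there on, and satisfies $F(N_0)>N_0$. Let $X_k$ and $Y_k$ be the domain and range of $B^k$. Both decrease with k, and both are defined using k copies of B.

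The map $F^k$ multiplies differences by $s^k/t^k$. Hence $X_k$ lies in one residue class modulo $t^k$, and $Y_k$ lies in one residue class modulo $s^k$. The set $X_k$ has period $M_0t^k$ from $N_0$ on. Consequently, from $F^k(N_0)$ on, $Y_k$ has least period $\mu_ks^k$ for some divisor $\mu_k$ of $M_0$. Each set has at most $M_0$ elements per period. These elements can be computed in time polynomial in k, by testing the boundedly many lifts of the residues found for k−1.

*A strict order.* Put $\ell=2M_0n$. We find j ≥ 1 and an interval W above $F^{j+\ell}(N_0)$, with at least $10M_0s^{j+\ell}$ points, such that < on $Y_j\cap W$ has a gadget of polynomial size. If < is available on the range of B, take j = 1.

If t > 1, choose i = O(n) with $t^i>10M_0s^\ell$, and then j = O(n) with $s^j\ge M_0t^i$. The set $X_i\cap Y_j$ lies in one residue class modulo $t^is^j$. Let W consist of the integers strictly between the first two members of this class above $F^{j+\ell}(N_0)$. For $x,y\in Y_j\cap W$, we have

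$$x<y\iff\exists v\in X_i:\ x\le v\le y .$$

Indeed, if x < y, then [x,y] contains a full period of $X_i$. Conversely, v cannot lie in $Y_j$, so x ≠ y.

*The register.* Among the indices j, j+2, …, j+ℓ, some n+1 have the same value of $\mu_k$. The least periods of the corresponding sets $Y_k$ can be listed as $m_0>\dots>m_n$, where $m_k$ divides $m_{k-1}$ and $m_{k-1}\ge4m_k$.

Lemma 17 gives gadgets for the relations

$$x\equiv\alpha_k \pmod{m_k},\qquad x'=x+m_k,\qquad x,x'\in W .$$

Let $Z_k$ be the set of possible values of x, and put $r_k=(\alpha_k-\alpha_{k-1})\bmod m_k$. If $x\in Z_{k-1}$, $x'\in Z_k$ and x ≤ x′, then $x'-x\ge r_k$. A penalty can therefore impose $x'=x+r_k$.

Fix $y_0$ to be the least element of $Z_0$. For k = 1,…,n, introduce variables satisfying

$$o_k=y_{k-1}+r_k,\qquad p_k=o_k+m_k,\qquad y_k\in Z_k,\qquad o_k\le y_k\le p_k .$$

Then $y_k=o_k+b_km_k$ for a free bit $b_k$. Also introduce $q_k\in Z_{k-1}+r_k$ with $q_k\ge y_k$. This implies $q_k\ge o_k+b_km_{k-1}$, and we impose equality.

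We obtain a register with $m'_k=m_{k-1}-m_k$, since $d_k\le2\sum_{l>k}m_l<m_k\le m'_k$. All values that must lie in W are between $y_0$ and $y_0+3m_0$, so W is long enough. □

**Lemma 19.** *If Γ has a frame that replicates, then Γ has registers.*

*Proof.* Replicating twice gives a configuration (c,P) with at least four offspring of its own type at some depth j. Choose two of them, with shifts $\delta_0<\delta_1$ such that $\delta=\delta_1-\delta_0\ge2M$. For i = 0,1, put $\omega_i(t)=\beta^jt+\delta_i$. For every t ∈ Mℕ, the closure of $\tau_t(P)$ in K(c+t) contains $\tau_{\omega_i(t)}(P)$. By (R2) and (R1), P contains an endpoint a of c, and it contains $A^i(a)$ for all $i\le e^*$.

A *block* is a tuple of variables $(x_p)_{p\in P}$. It *holds* t if $x_p=\tau_t(p)$ for all p. Suppose that, in each solution of the gadget built so far, a given block holds some t ∈ Mℕ, which may depend on the solution. We describe three extensions. None of them loses any solution.

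*(i) Adding a block that holds $\omega_i(t)$, for a prescribed i.* Follow a fixed finite derivation of $\tau_{\delta_i}(P)$ from P. For each derived point p, create a variable with value $\tau_t(p)$, as follows.

- For (R1), use (F2).
- For (R2), take the nearest point of S, or of A(S), below or above the known variable. Its distance does not depend on t, so a penalty selects it. In the case of A(S), then apply (F2).
- For (R3), impose R(x,y), and use ≤ to confine (x,y) to the rectangle given by four known variables. Choose a linear function that is uniquely minimised at the required vertex. Apply it to (x,y) minus a corner of the rectangle. Its minimum does not depend on t, so it yields a penalty.

*(ii) Choosing between two values.* Suppose that variables x and x′ have values $\tau_t(g)$ and $\tau_t(g')$, for fixed g < g′ in a layer $c_i$. We add a variable y that may equal either x or x′, and nothing else.

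The endpoints of layer i of c+t are consecutive elements of $A^i(S)$, a set defined by O(i+1) constraints. As in (i), create variables z < z′ for these endpoints. All differences between z, x, x′ and z′ are constants.

Add variables u and v with z ≤ u ≤ x′, u ≤ v and $v\in A^i(S)$. The function

$$\frac{v-z}{z'-z}-\frac{u-z}{x'-z}$$

is nonnegative, and it vanishes exactly when (u,v) is (z,z) or (x′,z′). Make it a penalty. Next add y with x ≤ y ≤ x′ and u ≤ y. The function

$$\frac{y-x}{x'-x}-\frac{u-z}{x'-z}$$

is nonnegative, and it vanishes exactly when (u,y) is (z,x) or (x′,x′). Make it a penalty too.

*(iii) Adding a block that freely holds $\omega_0(t)$ or $\omega_1(t)$.* Build both blocks by (i), and apply (ii) to each coordinate. It remains to make the choices agree.

For p < p′ in the same layer $c_i$, impose $x_p\le x_{p'}$. The quantity $x_{p'}-x_p-(p'-p)$ is 0 or $\pm\beta^i\delta$. The negative value is now excluded, since $p'-p\le\beta^iM$. So this quantity can be made a penalty, which makes the choices agree within each layer. The constraints $x_{A^{i+1}(a)}=A(x_{A^i(a)})$, for $i<e^*$, make them agree across layers.

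*The register.* Start with a block fixed by bounds to hold $t_0=0$. By (iii), add blocks holding $t_k=\omega_{b_k}(t_{k-1})$ for free bits $b_1,\dots,b_n$. Repeated use of (i) gives variables

$$y_k=a+\omega_0^{\,n-k}(t_k),\qquad p_k=a+\omega_0^{\,n-k}(\omega_1(t_{k-1})),\qquad z_k=a+\omega_1^{\,n-k+1}(t_{k-1}).$$

With $m_k=\delta\beta^{j(n-k)}$ and $r_k=0$, we have $d_k<m_k$ and

$$y_k=y_{k-1}+b_km_k,\qquad p_k=y_{k-1}+m_k,\qquad z_k=y_{k-1}+m_k+d_k .$$

Both $y_{k-1}$ and $z_k$ are images under $\tau_{t_{k-1}}$ of constant points of the layer $c_{j(n-k+1)}$. By (ii), we may add $q_k\in\{y_{k-1},z_k\}$. Impose $q_k\ge y_k$. Then $q_k-y_k-b_kd_k$ is nonnegative, and making it a penalty gives a register with $m'_k=d_k$. There are polynomially many steps, and all values are at most $2^{O(n)}$. □

### 4.3 Proof of Theorem 8

*Proof.* Lemma 4 gives part 1, and Lemma 9 gives the algorithm in part 3. Let Γ be swap-free. By Lemmata 9 and 16, it suffices to show that Γ has small samples or has registers. By Lemma 10, we may assume that some staircase has slope different from 1.

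Call an increasing affine map *realised* if ⟨Γ⟩ contains an infinite subset of its graph. Every $L_\varphi$ is realised, and so is the inverse of any realised map. Hence some realised map has slope σ > 1.

Any two infinite unary relations X,Y ∈ ⟨Γ⟩ can be *joined*, as follows. Restrict both to the range where they are periodic, and minimise y−x subject to x ∈ X, y ∈ Y and x ≤ y. This realises a translation from an infinite subset of X into Y. The translation is nonzero if X∩Y is finite. By inserting joins, we can compose any realised maps and keep the resulting relation infinite.

*Case 1: some translation x ↦ x+r with r > 0 is realised.* Composing with joins gives an infinite relation E ∈ ⟨Γ⟩ in the graph of an affine map of slope at least r, whose range lies in the domain of this translation. On the domain T of E, we have

$$x<y\iff E(x)+r\le E(y).$$

So the strict order on T belongs to ⟨Γ⟩. By Lemma 17, ⟨Γ⟩ contains an infinite arithmetic progression Z ⊆ T and its successor relation.

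Two more joins give an infinite relation $B_0\subseteq Z\times Z$ of slope σ. Write σ = s/t in lowest terms. Choose $x_1$ in the domain of $B_0$ such that this domain has some period $M_0$ from $x_1$ on. Compose $B_0$ with a power of the successor relation on Z, or of its inverse, to obtain B ⊆ Z×Z with $B(x_1)=x_1$. Then $B^k$ is defined on $x_1+M_0t^k\mathbb N$. Lemma 18 gives registers.

*Case 2: no nonzero translation is realised.* Any two infinite unary relations in ⟨Γ⟩ now have infinite intersection. The realised maps therefore form a group, in which each map is determined by its slope. If some slope greater than 1 is not an integer, Lemma 18 gives registers.

Otherwise, let β be the least slope greater than 1, and let A(x) = βx+γ be the corresponding map. Its graph contains an integer point, so γ ∈ ℤ. Dividing any slope by a suitable power of β gives a slope in the real interval [1,β), which must be 1. Thus A generates the group.

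Intersect the domain of a realisation of A with all the sets $\{x\ge N\mid\varphi(x)=L_\varphi(x)\}$. This gives an infinite set $S_0\in\langle\Gamma\rangle$. After removing an initial part and replacing M by a multiple, $S_0$ has period M and satisfies A(x) > x+M throughout. Put

$$S=\{x\mid x,A(x),\dots,A^M(x)\in S_0\}.$$

This set belongs to ⟨Γ⟩ and has period M. It is infinite, by repeated use of the intersection property. Every residue modulo M in the forward orbit of x occurs within the first M steps, so A(S) ⊆ S. Hence (A,S) is a frame.

If this frame replicates, Lemma 19 gives registers. If it does not, Lemma 14 gives small samples. □

The proof shows that *a swap-free ordered language is thin exactly when all its staircases have slope 1 or it has a frame that does not replicate*.

A variable fixed to 1 lets us subtract any constant from the measure. In all the hard cases it is therefore **NP**-hard to decide whether the optimum is positive, and no approximation ratio is achievable unless **P** = **NP**.

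## 5 Two explicit classifications

We first treat languages that contain the strict order. Here the criterion of Jonsson and Nordh [11, Theorem 14] reappears, with one additional condition.

**Theorem 20.** *Let Γ be an ordered language that contains <. Then* MAX AW SOL(Γ) *is in* **PO** *if Γ is invariant under* min *and* max *and all its staircases have slope 1. Otherwise it is* **NP**-*hard. The criterion is decidable from formulas defining Γ.*

*Proof.* Tractability follows from Example 5 and Lemmata 9 and 10.

Minimising y−x on x < y gives the successor relation. If some slope differs from 1, Case 1 above gives registers.

Suppose that Γ is swap-free but not invariant under both operations. Shadows of type −+ are invariant under both. By Lemma 6, some shadow of type ++ is therefore not invariant under min, or some shadow of type −− is not invariant under max.

In the first case, take a maximal non-member (a,b) of the shadow in the rectangle spanned by two witnesses. The shadow contains (a+1,b) and (a,b+1). Bounds and minimisation of x+y isolate these two points, and the successor relation turns them into a swap. The second case is symmetric. So a language that is not invariant under both operations is not swap-free, and Lemma 4 applies.

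The criterion is a sentence of Presburger arithmetic, since slope 1 means that |φ(x)−x| is bounded. □

The second family consists of ordinary integer programs.

**Theorem 21.** *Let Γ be a finite set of inequalities ay ≥ bx+c that includes y ≥ x, where a and b are coprime positive integers and c ∈ ℤ. Then* MAX AW SOL(Γ) *is in* **PO** *if*

1. *a = b = 1 in every inequality, or*
2. *all ratios b/a are powers, with exponents in ℤ, of one integer β ≥ 2, and all the lines ay = bx+c have a common point.*

*Otherwise it is* **NP**-*hard.*

*Proof.* By Example 5, Γ is swap-free. Each inequality is a staircase with line ay = bx+c. If condition 1 fails, then Γ has registers or a frame, and a frame implies condition 2. This proves hardness. Condition 1 is covered by Lemmata 9 and 10.

Suppose that condition 2 holds and condition 1 fails. We may assume that the exponents e have greatest common divisor 1. Let (z,z) be the common point. Every $(\beta^{|e|}-1)z$ is an integer, and hence so is (β−1)z. Thus A(x) = z+β(x−z) maps ℤ into ℤ. Each inequality has the form $y\ge A^e(x)$ or $y\le A^e(x)$ with e ≥ 0, after renaming its variables.

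For finite C ⊇ {0,1}, put

$$G=\bigl\{A^j(\lfloor A^{-i}(g)\rfloor),\ A^j(\lceil A^{-i}(g)\rceil)\ \bigm|\ g\in C,\ i,j\ge0\bigr\}.$$

This set has polynomially many elements in [0,max C]. It is closed under A, $\lfloor A^{-1}\rfloor$ and $\lceil A^{-1}\rceil$.

Consider an elementary rectangle with first side [g,g′]. If g′ = g+1, the relevant vertices have their coordinates in G, because G is closed under A. If g′ ≥ g+2, the closure properties show that $A^e(g)$ and $A^e(g')$ are consecutive in G. The line is then a diagonal of the rectangle or misses its interior.

So G is stable for these inequalities. The rounding in Lemma 11 shows that Γ is thin, and Theorem 8 applies. □

For general Presburger relations, the lines alone do not determine the complexity.

**Example 22.** Let χ(x) be 0 if 10 divides x, and 1 otherwise. The staircases y ≥ 10x+χ(x) and y ≥ 10x+2χ(x) have the same line as y ≥ 10x, which is tractable together with ≤.

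If x is never a multiple of 10 in a gadget, penalties yield variables equal to 10x+1 and 10x+2. A variable between them appends the digit 1 or 2 to x. Starting from x = 1, we obtain $2^n$ vertex values in n steps. The ordered language of these two staircases is therefore not thin, and its problem is **NP**-hard.

## 6 Conclusions and Open Questions

We have classified linear optimisation with arbitrary weights and variable bounds for all finite Presburger languages over ℕ that contain the order. Unless **P** = **NP**, every tractable case is solved by minimum cuts on a polynomial number of candidate values.

Three questions remain. First, is swap-freeness decidable for all ordered languages? Second, does the classification extend from ℕ to ℤ, where constraints can link large positive and large negative values? Third, can the order be dropped from the hypothesis? Our proofs use it throughout. The single relation 0 ≤ 2y−3x ≤ 1, which iterates the map x ↦ ⌈3x/2⌉, is a natural test case.
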